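\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KDE}{\mathrm{KDE}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Private Kernel Density Estimation via One Bit per Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wagner, Naamad and Mishra proved that the Gaussian kernel density estimate of a
dataset can be released with pure differential privacy in time linear in the
dimension. We give a simpler proof. For each random Fourier feature, the curator
looks at one random data point and publishes one biased coin flip. Privacy follows
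by comparing two averages, and accuracy from one application of Hoeffding's
inequality. The proof needs no Laplace mechanism, no separate bound on the privacy
noise, and no median of means. It recovers all the guarantees of the theorem and
removes a factor of the dataset size from the curator's running time.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS06} lets the holder of a sensitive dataset
publish a summary that reveals little about any single record. Many private
algorithms first compute an accurate summary and then perturb it. Their analysis
has to control two errors, one from summarizing and one from perturbing, and
balance them against each other.

\paragraph{DP-KDE.}
Private kernel density estimation is an example. Given $n$ points
$X\subset\R^d$, one wants a private summary from which
$\frac1n\sum_{x\in X}e^{-\norm{x-y}_2^2}$ can be estimated at any $y\in\R^d$.
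The main theorem of Wagner, Naamad and Mishra \cite[Theorem~1.1]{WNM23} provides
one in time linear in $d$, where earlier methods took exponential time. Their proof
follows the pattern above. We prove their theorem with a mechanism that has only
one error to analyze.

\subsection{Our Results}

The terms in the following statement are defined in Sections~\ref{sec:kde}
and~\ref{sec:dp}.

\begin{theorem}[Gaussian DP-KDE in high dimensions]\label{thm:main}
Let $\epsilon>0$ and $\alpha,\eta\in(0,1)$, and set
\begin{equation}\label{eq:params}
  m=\left\lceil\frac{32\ln(2/\eta)}{\alpha^2}\right\rceil,
  \qquad
  N=\left\lceil\frac{2m}{\epsilon}\right\rceil .
\end{equation}
Some $\epsilon$-DP function release mechanism gives an
$(\alpha,\eta)$-approximation of the Gaussian KDE of every dataset of $n\geq N$
points in $\R^d$, at the following costs:
\begin{itemize}
  \item Curator time: $O(dm)$.
  \item Output size: $O(dm)$ words.
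  \item Client time: $O(dm)$ per query.
\end{itemize}
\end{theorem}

With the usual convention that $\log(1/\eta)$ is at least a positive constant, we
have $m=O(\log(1/\eta)/\alpha^2)$, and the hypothesis on $n$ is
$n\geq O(\log(1/\eta)/(\epsilon\alpha^2))$. Thus the sample complexity, output size
and client time are those of \cite[Theorem~1.1]{WNM23}, for every $\epsilon>0$ and
with no bound on the location of the points. The curator time improves from
$O(ndm)$ to $O(dm)$.

\paragraph{Our approach.}
The mechanism of \cite{WNM23} averages each of $\Theta(m)$ bounded random features
over the dataset, and adds Laplace noise of scale $\Theta(m/(\epsilon n))$ to each
average. At the threshold $n=\Theta(m/\epsilon)$, this noise is as large as the
whole range of the feature. This suggests that a single coin flip, biased according
to the average, should serve equally well.

The coin flip simplifies both halves of the proof. If both outcomes have
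probability at least $1/4$, then one record changes these probabilities by a factor
of $1+O(1/n)$, so the coin is private as it stands. The coin is also bounded, so
the Hoeffding bound that is needed for the random features anyway covers the
privacy noise too.

\subsection{Preliminaries: Kernel Density Estimation}\label{sec:kde}

A dataset is a finite multiset $X\subset\R^d$. For a kernel
$k:\R^d\times\R^d\to[0,1]$ and nonempty $X$, write
$\KDE_X(y)=\frac1{|X|}\sum_{x\in X}k(x,y)$. The Gaussian kernel is
$k(x,y)=e^{-\norm{x-y}_2^2}$; other bandwidths reduce to this one by scaling.

\begin{definition}
A random function $\hat e:\R^d\to[0,1]$ is an
\emph{$(\alpha,\eta)$-approximation} of $\KDE_X$ if
$\Pr[\,|\hat e(y)-\KDE_X(y)|>\alpha\,]\leq\eta$ for each fixed $y\in\R^d$.
\end{definition}

We use two textbook facts. The first is the Gaussian characteristic function:
$\E\cos G=e^{-v/2}$ for $G\sim\mathcal N(0,v)$. The second is Hoeffding's
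inequality \cite{Hoe63}: if $Z_1,\ldots,Z_m\in[-B,B]$ are independent and each has
mean $\mu$, then
\begin{equation}\label{eq:hoeffding}
  \Pr\Big[\,\Big|\frac1m\sum_{i=1}^mZ_i-\mu\Big|>\alpha\Big]
  \leq 2e^{-m\alpha^2/(2B^2)} .
\end{equation}

\subsection{Preliminaries: Differential Privacy}\label{sec:dp}

As in \cite{WNM23}, two datasets are \emph{neighbors} if one is obtained from the
other by inserting a point.

\begin{definition}
A randomized algorithm $M$ is \emph{$\epsilon$-DP} if
$\Pr[M(X)\in O]\leq e^\epsilon\Pr[M(X')\in O]$ for all neighbors $X,X'$ and all
measurable sets $O$ of outputs.
\end{definition}

\paragraph{Function release.}
A \emph{curator} runs an $\epsilon$-DP algorithm on $X$, once, and publishes the
output. From this output alone, a \emph{client} computes $\hat e(y)$ for as many
queries $y$ as it likes. The \emph{sample complexity} is the dataset size from which
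accuracy is guaranteed. We prove privacy for datasets of all sizes, and do not assume
that the size is public.

\paragraph{Computational efficiency.}
A real number occupies one word. Arithmetic operations, cosines, and uniform or
Gaussian scalar samples cost unit time. The dataset is stored in an array. If it
must first be read in, the curator spends a further $O(nd)$ time, which is still
within the bound of \cite{WNM23}.

\subsection{Prior Work}

\paragraph{DP-KDE.}
Early function release mechanisms for the Gaussian kernel take time exponential in
$d$ \cite{HRW13,AR17}. Coleman and Shrivastava \cite{CS21} avoided this for kernels
given by locality sensitive hashing. Wagner et al.\ \cite{WNM23} handled the
Gaussian kernel using the random Fourier features (RFF) of Rahimi and Recht
\cite{RR07}, and we use the same features. Later work speeds up the client by
dimension reduction or structured features \cite{BLMST24,Wag26,MSW26}. It continues
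to treat kernel approximation and privacy noise as separate errors.

\paragraph{Subsampled and rounded features.}
Two earlier mechanisms are close to ours. Chatalic et al.\ \cite{CSH21} average
each Fourier feature over a subset of the data, and then add Laplace or Gaussian
noise. In the shuffled model, Wagner \cite{Wag25} has every user randomly round
every feature to a bit, and aggregates the bits with a private summation protocol,
such as shuffled randomized response. We use the same kind of rounding, but draw only
one bit per feature from the entire dataset, so there is no sum left to privatize.

\paragraph{Private coin flips.}
Our coin is a form of randomized response \cite{War65}, in its version for bounded
real values (see \cite{DJW18}). Its privacy is an instance of amplification by
sampling \cite{KLNRS11}. The calculation in Lemma~\ref{lem:privacy} is essentially
that of Raskhodnikova et al.\ \cite[Section~6.1]{RSSS21}, who show that a Bernoulli
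sample whose bias is a clipped empirical mean is $(4/n)$-DP. Cheu and Nayak
\cite{CN24} analyze randomized response on one random record in a similar way. Both
papers concern private sampling from distributions.

\paragraph{Comparison to our results.}
The ingredients are therefore known. Our contribution is the observation that one
such coin per feature already proves the full DP-KDE theorem.

The proof in \cite{WNM23} invokes the Laplace mechanism, bounds the feature error
by Hoeffding's inequality and the noise by Chebyshev's, takes a union bound, and
then boosts the success probability with a median and a Chernoff bound. The median
can be avoided with a Bernstein-type inequality for weighted sums of Laplace
variables, but this still leaves the Laplace mechanism and two tail bounds to
balance. Of these steps, we keep only Hoeffding's inequality.

We do not address the separate low-dimensional result \cite[Theorem~1.2]{WNM23} or
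the faster client times of later work, and we make no claim about empirical accuracy.

\section{The One-Bit Mechanism}

Let $k$ be a kernel, and let $\mathcal F$ be a distribution over functions
$f:\R^d\to[-1,1]$, called \emph{features}, such that
\begin{equation}\label{eq:features}
  k(x,y)=2\,\E_{f\sim\mathcal F}[f(x)f(y)]
  \qquad\text{for all }x,y\in\R^d .
\end{equation}
For the Gaussian kernel, $f$ will be a random cosine (Section~\ref{sec:rff}).
With $m$ and $N$ as in \eqref{eq:params}, the mechanism is as follows.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm 1: One-bit mechanism for DP-KDE}

\medskip
\textbf{Curator}, on input $X$:
\begin{enumerate}
  \item If $|X|<N$, pad $X$ to size $N$ with copies of the origin.
  \item Independently for $i=1,\ldots,m$: draw $f_i\sim\mathcal F$ and an
  independent uniformly random point $x_i\in X$, and then draw a sign $b_i$ with
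  \[
    \Pr[\,b_i=s\mid f_i,x_i\,]=\frac12+\frac{s\,f_i(x_i)}4,
    \qquad s\in\{-1,1\}.
  \]
  \item Release $(f_i,b_i)_{i=1}^m$. The points $x_i$ stay secret.
\end{enumerate}

\textbf{Client}, on input $y$: return
$\hat e(y)=\frac4m\sum_{i=1}^m b_if_i(y)$, clipped to $[0,1]$.
\end{minipage}}
\end{center}

\begin{lemma}[privacy]\label{lem:privacy}
The curator's output is $\epsilon$-DP.
\end{lemma}

\begin{proof}
Condition on $f_1,\ldots,f_m$, whose distribution does not depend on the data. The
signs are then independent, and $\Pr[b_i=s]$ is the average, over the padded dataset,
of the numbers $\frac12+\frac14sf_i(x)\in[\frac14,\frac34]$.

Passing to a neighbor inserts or deletes one of these numbers, or replaces one if
padding occurs. Both averages have at least $N$ terms, all in an interval of length
$\frac12$, so they differ by at most $\frac1{2N}$. Both are at least $\frac14$, so
their ratio is at most $1+\frac2N$. Hence the probability of each sign vector
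changes by a factor of at most
\[
  (1+2/N)^m\leq e^{2m/N}\leq e^\epsilon .
\]
Summing over sign vectors and averaging over the features gives the same bound for
every set of outputs.
\end{proof}

\begin{lemma}[utility]\label{lem:utility}
If $|X|\geq N$, then $\hat e$ is an $(\alpha,\eta)$-approximation of $\KDE_X$.
\end{lemma}

\begin{proof}
No padding occurs. Fix $y$. The variables $Z_i=4b_if_i(y)$ are independent and lie
in $[-4,4]$. Since $\E[b_i\mid f_i,x_i]=f_i(x_i)/2$, equation \eqref{eq:features}
gives
\[
  \E Z_i=2\,\E[f_i(x_i)f_i(y)]=\E[k(x_i,y)]=\KDE_X(y).
\]
By \eqref{eq:hoeffding}, their average is farther than $\alpha$ from $\KDE_X(y)$
with probability at most $2e^{-m\alpha^2/32}\leq\eta$. Clipping cannot increase the
error, because $\KDE_X(y)\in[0,1]$.
\end{proof}

\section{DP-KDE via Random Fourier Features}\label{sec:rff}

It remains to supply the features. We include the standard calculation.

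\begin{proposition}[\cite{RR07}]\label{prop:rff}
Let $f(x)=\cos(\omega^Tx+\beta)$, where $\omega\sim\mathcal N(0,2I_d)$ and $\beta$
is independent and uniform in $[0,2\pi)$. Then \eqref{eq:features} holds for the
Gaussian kernel.
\end{proposition}

\begin{proof}
We have $2f(x)f(y)=\cos(\omega^T(x-y))+\cos(\omega^T(x+y)+2\beta)$. The second term
has mean zero over $\beta$. The first has mean $e^{-\norm{x-y}_2^2}$, because
$\omega^T(x-y)\sim\mathcal N(0,2\norm{x-y}_2^2)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Run Algorithm~1 with the features of Proposition~\ref{prop:rff}.
Lemmas~\ref{lem:privacy} and~\ref{lem:utility} give privacy and accuracy. A feature
is described by the $d+1$ words $(\omega,\beta)$, and takes time $O(d)$ to sample or
evaluate. The curator samples $m$ features, and each party evaluates each of them
at one point. Padding is free: draw an index in $\{1,\ldots,\max(|X|,N)\}$, and
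use the origin if it exceeds $|X|$. All three costs are therefore $O(dm)$. \qed

\paragraph{Other kernels.}
The Gaussian kernel entered only through Proposition~\ref{prop:rff}. The same
calculation gives \eqref{eq:features} whenever
$k(x,y)=\E_\omega\cos(\omega^T(x-y))$ for some distribution of $\omega$. For
example, independent standard Cauchy coordinates give the Laplacian kernel
$e^{-\norm{x-y}_1}$. Theorem~\ref{thm:main} thus holds for all such kernels, with the
time to draw $m$ copies of $\omega$ added to the curator's cost. This recovers the
extension to shift-invariant kernels in \cite{WNM23}.

\end{document}
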